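# An Exact Criterion for Basin Enlargement by Zero-Mean Pulsatile Gains in a Class of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bistable models of epilepsy, a seizure starts when a perturbation carries the state out of the basin of the healthy equilibrium. Zero-mean pulsatile feedback is known to enlarge this basin in a planar model, for perturbations that arrive at pulse onset. This paper determines how far the basin can be enlarged when perturbations may arrive at any time. We consider $\dot x=F(x)-K(t)x$, where $K$ is a periodic zero-mean matrix gain of unrestricted amplitude. Let $F$ be a nonlinear polynomial field in dimension at least three whose leading part is not radial, and take a compact star-shaped set, symmetric if $F$ is odd. We prove that the set can be kept in the basin of an exponentially stable origin at every phase if and only if two conditions hold: $\operatorname{div}F(0)<0$, and the positive part of $\operatorname{div}F$ integrated over the set is smaller than its negative part integrated over the whole space. The same holds for a class of planar fields. This extends Meerkov's local trace condition to an exact criterion for basins. For smooth fields that point inward at a linear rate far from the origin, the trace condition alone gives global stability. For the planar seizure model with a scalar gain, we find a sharp threshold on the pulse area. Below it no enlargement holds at all phases, and above it a biphasic gain can remove the seizure attractor.

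## I. Introduction

A common model of epilepsy has two coexisting attractors, an equilibrium for normal activity and a limit cycle for seizures [1]. The size of the equilibrium's basin then measures resistance to seizures [2]. Electrical stimulation should increase this resistance while delivering no net charge [3]. Zhao and Qin [4] modeled this requirement by a periodic feedback gain with zero mean. For a planar population with pulses of period $T$, they proved that the basin at pulse onset grows by an amount of order $T$.

That result raises two questions. Perturbations do not wait for a pulse, so can the basin be enlarged at all phases at once? If so, what is the limit, particularly in coupled populations, which have no scalar radial equation? We answer both for a large class of polynomial systems. The answer depends only on the divergence of the uncontrolled vector field.

**Related work.** Zero-mean periodic gains are the subject of vibrational control. Meerkov [5] showed that they can stabilize a nonderogatory linear system exactly when its trace is negative. Bellman, Bentsman and Meerkov [6] obtained local versions for nonlinear systems. Stabilization by rotation is developed in [7], and vibrations that enter nonlinearly can escape the trace condition [8]. More recent work treats linear networks [9] and charge-balanced inputs to linear systems [10]. Quenching of oscillations by dither is classical [11]. None of these results characterizes the achievable basins.

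Our proof borrows two ideas. One is the use of large controls to isolate the leading part of a polynomial drift, due to Jurdjevic and Kupka [12]. The other is Andersén's decomposition of divergence-free polynomial fields into shears [13]. Approximation of diffeomorphisms by controlled flows is studied in [14]–[17]. The closest setting is [14], which combines affine fields with a nonlinear field that can be run in both time directions. Here the nonlinear field runs only forward, the gain has zero mean, and the basin must contain a prescribed set even during a pulse.

**Contribution.** The main result, Theorem 1, is a necessary and sufficient condition for a compact star-shaped set to lie in the basin at every phase of some zero-mean matrix gain. It covers nonlinear polynomial fields with nonradial leading part in dimension at least three, and a class of planar fields. Theorem 2 gives global stabilization of smooth fields that are linearly dissipative at infinity. Theorem 3 gives a sharp threshold for the model and scalar gain of [4]. Throughout, no bound is placed on pulse amplitudes or on the excursions of the state during a pulse. As in [4], the zero-mean condition concerns the gain rather than the input $-K(t)x$.

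## II. Problem Formulation

Consider the controlled system

$$\dot x=F(x)-K(t)x,\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where $F$ is smooth and $F(0)=0$. The origin represents normal activity. The guiding example is the planar model of [4],

$$F(x)=\omega Jx+h(|x|^2)x,\qquad h(\rho)=\sigma+2ab\rho-b\rho^2, \tag{2}$$

with $Jx=(-x_2,x_1)$, $\omega,a,b>0$ and $-a^2b<\sigma<0$. Its unstable and stable cycles lie at $|x|^2=\rho_-$ and $|x|^2=\rho_+$, where $\rho_\pm=a\pm\sqrt{a^2+\sigma/b}$.

Fix a linear space $\mathcal K$ of admissible gain matrices that contains $I$ and generates $\mathbb R^{n\times n}$ as a Lie algebra. One may take all matrices, or those supported on the diagonal and the edges of a strongly connected graph. A *pulsatile gain* is a periodic, piecewise constant function $K:\mathbb R\to\mathcal K$. It has *zero mean* if its integral over a period vanishes.

**Definition 1 (Protected sets).** Let $\mathcal A_K(t_0)$ be the set of states at time $t_0$ from which the solution of (1) converges to the origin. The gain $K$ *protects* a compact set $\mathcal P$ if the origin is locally exponentially stable and $\mathcal P\subseteq\mathcal A_K(t_0)$ for every $t_0$.

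A set $\mathcal P$ is *star-shaped* if $s\mathcal P\subseteq\mathcal P$ for all $s\in[0,1]$. For a set of tolerated perturbations, this says that weaker perturbations in the same direction are also tolerated.

**Objective:** Characterize the compact star-shaped sets that a zero-mean pulsatile gain can protect.

We write $\delta:=\operatorname{div}F$ and $\delta_\pm:=\max\{\pm\delta,0\}$. The closed ball of radius $r$ about the origin is $B_r$, and the volume of a set $E$ is $|E|$. The group of $n\times n$ matrices with positive determinant is $GL^+$. A vector field $Y$ is *radial* if $Y(x)$ is a multiple of $x$ for every $x$.

## III. Pulsatile Feedback in Polynomial Systems

**Assumption 1.** The field $F$ is a polynomial of degree $d\ge2$ with homogeneous parts $F_1,\dots,F_d$, and one of the following holds:

- (a) $n\ge3$ and $F_d$ is not radial;
- (b) $n=2$, the form $\det[x,F_d(x)]$ takes both signs, and either $d$ is even or $F$ is odd.

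In dimension $n\ge3$, this excludes only a proper linear subspace of leading parts.

**Theorem 1 (Exact criterion for protection).** *Suppose that Assumption 1 holds. Let $\mathcal P$ be compact and star-shaped, with $\mathcal P=-\mathcal P$ if $F$ is odd. Then some zero-mean pulsatile gain protects $\mathcal P$ if and only if*

$$\delta(0)<0\qquad\text{and}\qquad\int_{\mathcal P}\delta_+\,dx<\int_{\mathbb R^n}\delta_-\,dx, \tag{3}$$

*where the last integral may be infinite. When (3) holds, the period and duty cycle can be made arbitrarily small, with the real parts of all Floquet exponents at the origin arbitrarily close to $\delta(0)/n$.*

The symmetry requirement loses nothing, since all basins are symmetric when $F$ is odd. The first inequality in (3) is Meerkov's trace condition. The second says that the volume expansion inside $\mathcal P$ must be outweighed by the volume contraction available anywhere in the state space. For models with bounded activity, it holds automatically.

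**Corollary 1 (Ultimately bounded systems).** *Suppose that Assumption 1 holds and the solutions of $\dot x=F(x)$ are uniformly ultimately bounded. Then each compact set is protected by some zero-mean pulsatile gain if and only if $\delta(0)<0$.*

**Remark 1.** Suppose that the origin is exponentially stable without control and has a bounded basin $\mathcal A$. Since $\mathcal A$ is invariant, $\int_{\mathcal A}\delta=0$. For $\mathcal P\supseteq\mathcal A$, condition (3) therefore becomes

$$\int_{\mathcal P\setminus\mathcal A}\delta_+<\int_{\mathbb R^n\setminus\mathcal A}\delta_-.$$

Suppose also that Assumption 1 holds, $\overline{\mathcal A}$ is star-shaped and $|\partial\mathcal A|=0$. Then a neighborhood of $\overline{\mathcal A}$ can be protected exactly when $\delta<0$ somewhere outside $\overline{\mathcal A}$. The divergence has negative mean along a hyperbolic stable limit cycle. Thus a seizure attractor of this kind itself guarantees that enlargement is possible.

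### A. Proof of Theorem 1

Necessity follows from a volume balance. For sufficiency, we construct a field $X$ that has the same divergence as $F$ and attracts $\mathcal P$ to the origin. We then realize the divergence-free correction $X-F$ by short pulses.

**Lemma 1 (Volume obstruction).** Let $F$ be any smooth field with $F(0)=0$. If a zero-mean pulsatile gain protects a compact set $\mathcal P$, then (3) holds.

*Proof.* Let $T$ be the period and $\varphi_{t,s}$ the transition map of (1). The monodromy matrix at the origin has determinant $e^{T\delta(0)}$, so $\delta(0)<0$.

We may enlarge $\mathcal P$ by a small ball $B_r$. By stability, periodicity and compactness, there is a multiple $L$ of $T$ such that

$$\varphi_{t,s}(\mathcal P)\subseteq B_{r/2}\qquad\text{whenever }t-s\ge L. \tag{4}$$

Hence the sets $\mathcal D_t:=\bigcup_{s\le t}\varphi_{t,s}(\mathcal P)$ are compact and uniformly bounded. They contain $\mathcal P$ and satisfy

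$$\mathcal D_L=\mathcal D_0,\qquad\varphi_{t,s}(\mathcal D_s)\subseteq\mathcal D_t\quad(t\ge s),\qquad\varphi_{L,0}(\mathcal D_0)\subseteq B_{r/2}.$$

Put $t_j=jL/N$ and $E_j=\mathcal D_{t_j}\setminus\varphi_{t_j,t_{j-1}}(\mathcal D_{t_{j-1}})$ for $1\le j\le N$. The sets $\varphi_{L,t_j}(E_j)$ cover $B_r\setminus B_{r/2}$. The Jacobians involved are uniformly bounded, so $\sum_j|E_j|\ge c>0$ with $c$ independent of $N$.

Suppose that the second inequality in (3) fails. Then $\int_{\mathcal D_t}\delta\ge0$ for all $t$. Let $\kappa(t)=\int_0^t\operatorname{tr}K$ and $v_j=e^{\kappa(t_j)}|\mathcal D_{t_j}|$. Liouville's formula gives

$$\begin{aligned}v_j&=e^{\kappa(t_{j-1})}\int_{\mathcal D_{t_{j-1}}}\Big(1+\frac LN\delta+O(N^{-2})\Big)dx+e^{\kappa(t_j)}|E_j|\\&\ge v_{j-1}+e^{\min\kappa}|E_j|-O(N^{-2}).\end{aligned}$$

The zero-mean condition gives $v_N=v_0$. Summing over $j$ yields $0\ge ce^{\min\kappa}-O(1/N)$, which is false for large $N$. ∎

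For the converse, we first find nested domains that shrink to the origin and all have negative total divergence.

**Lemma 2 (Nested contracting domains).** Let $\mathcal P$ be as in Theorem 1 and satisfy (3). There are $r_3>0$ and a smooth diffeomorphism $H$ of $\mathbb R^n$, equal to the identity near the origin, such that $H(\mathcal P)\subset\operatorname{int}B_{r_3}$ and

$$\int_{H^{-1}(B_r)}\delta<0\qquad\text{for }0<r\le r_3. \tag{5}$$

If $F$ is odd, $H$ can be chosen odd.

*Proof.* The sets $\mathcal P_\varepsilon:=\mathcal P+B_\varepsilon$ are compact and star-shaped. Choose $\varepsilon>0$ and $0<r_1<r_2<r_3$ so small that $\delta<0$ on $B_{r_3}$ and

$$\int_{\mathcal P_{2\varepsilon}}\delta_+<\int_{\mathbb R^n\setminus B_{r_3}}\delta_-.$$

By Vitali's covering theorem, there are finitely many disjoint closed balls of diameter less than $\varepsilon$ in $\{\delta<0\}\setminus B_{r_3}$ whose union $\mathcal N$ satisfies

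$$\gamma:=\int_{\mathcal N}\delta_--\int_{\mathcal P_{2\varepsilon}}\delta_+>0.$$

Let $\Sigma$ be the union of the segments from the origin to their centers. Since $n\ge2$, it has volume zero. It therefore has an open neighborhood $O$ with

$$\int_O\delta_+<\min\Big\{\gamma,\int_{B_{r_1}}\delta_-\Big\}.$$

We use the following construction twice. Take a compact star-shaped set $S$, an open set $U\supset S$, and radii $0<r<r'$. Choose a smooth $\chi\ge0$, compactly supported in $U\setminus B_r$ and positive on $\{x\in S:|x|\ge(r+r')/2\}$. At a large time, the flow of $-\chi(x)x$ maps $S$ into $\operatorname{int}B_{r'}$. This flow is the identity on $B_r$ and outside $U$, and it maps every star-shaped set into itself.

Let $H_2$ be this map for $(\Sigma,O,r_1,r_2)$, and $H_3$ the map for $(\mathcal P_\varepsilon,\operatorname{int}\mathcal P_{2\varepsilon},r_2,r_3)$. Enlarge the balls of $\mathcal N$ slightly, keeping them disjoint, of diameter less than $\varepsilon$, and inside $\{\delta<0\}\setminus B_{r_3}$. Let $H_1$ be a diffeomorphism supported in the enlarged balls that contracts the original ones toward their centers, so strongly that $H_2H_1(\mathcal N)\subseteq B_{r_2}$.

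Set $H=H_3H_2H_1$. Since $H_2H_1(\mathcal P)\subseteq\mathcal P_\varepsilon$, we have $H(\mathcal P)\subset\operatorname{int}B_{r_3}$. Write $\Omega_r=H^{-1}(B_r)$. A point with $\delta>0$ lies outside $B_{r_3}$ and is fixed by $H_1$. Consequently:

- If $r\le r_1$, then $\Omega_r=B_r$.
- If $r_1\le r\le r_2$, then $\Omega_r=(H_2H_1)^{-1}(B_r)\supseteq B_{r_1}$ and $\Omega_r\cap\{\delta>0\}\subseteq O$.
- If $r_2\le r\le r_3$, then $\Omega_r\supseteq\mathcal N$ and $\Omega_r\cap\{\delta>0\}\subseteq O\cup\mathcal P_{2\varepsilon}$.

In each case (5) follows. If $F$ is odd, then $\delta$ is even, and we choose the balls in antipodal pairs and all cutoffs symmetrically. ∎

From now on, let $V:=|H|^2$ and $\mathcal D:=\{V\le r_3^2\}$. Then $\mathcal P\subset\operatorname{int}\mathcal D$, and $V$ is comparable to $|x|^2$ on the compact set $\mathcal D$.

**Lemma 3 (Target dynamics).** There are a smooth field $X$ on $\mathbb R^n$ and $c>0$ such that $X(0)=0$, $DX(0)=\delta(0)I/n$, $\operatorname{div}X=\delta$, and

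$$\nabla V(x)\cdot X(x)\le-c|x|^2\qquad\text{on }\mathcal D. \tag{6}$$

If $F$ is odd, $X$ can be chosen odd.

*Proof.* Put $\psi=H^{-1}$, $j=\det D\psi>0$ and $w=j\,(\delta\circ\psi)$. The function

$$p(y)=\int_0^1t^{n-1}w(ty)\,dt$$

satisfies $\operatorname{div}(p(y)y)=w$ and $p(0)=\delta(0)/n<0$. Let $\bar p(y)$ be the mean of $p$ over the sphere of radius $|y|$. By (5) and the divergence theorem, $\bar p<0$ on $B_{r_3}$.

Take a radial cutoff $0\le\chi\le1$ that equals one near the origin and is supported where $p<0$. Then $\tilde p=\chi p+(1-\chi)\bar p$ is negative on $B_{r_3}$. The function

$$w-\operatorname{div}(\tilde p\,y)=(n+y\cdot\nabla)(p-\tilde p)$$

vanishes near the origin and has zero mean on every centered sphere. On each sphere, solve Poisson's equation with this right-hand side and take the spherical gradient of the solution. This gives a smooth field $Z'$ that is tangent to the spheres, vanishes near the origin, and has the displayed function as its divergence.

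Thus $Z=\tilde p\,y+Z'$ satisfies $\operatorname{div}Z=w$ and $y\cdot Z=\tilde p|y|^2$. Define $X(\psi(y))=D\psi(y)Z(y)/j(y)$. The change-of-variables formula for the divergence gives $\operatorname{div}X=\delta$. At $x=\psi(y)$ we have $\nabla V\cdot X=2\tilde p|y|^2/j$, which proves (6). Near the origin $X=p(x)x$, which gives $DX(0)$.

If $F$ is odd, then $V$ and $\delta$ are even, and the odd part of $X$ has the same properties. ∎

We next describe the maps that short pulses can produce. Let $\phi_t$ be the local flow of $F$. An *ideal pulse* is a composition

$$P=g_k\,\phi_{\tau_k}\,g_{k-1}\cdots g_1\,\phi_{\tau_1}\,g_0, \tag{7}$$

where $k\ge0$, $\tau_j>0$, $g_j\in GL^+$ and $\prod_j\det g_j=1$. It alternates linear jumps with intervals of free motion. Its *duration* is $\sum_j\tau_j$. Its *leak* on $B_R$ is

$$\sup\big\{|g_k\phi_{\tau_k}\cdots g_j\phi_t(x)|:\ 1\le j\le k,\ 0\le t\le\tau_j,\ x\in B_R\big\}.$$

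The leak is taken to be zero if $k=0$, and infinite if one of these points is undefined. It measures how much remains, at the end of the pulse, of a perturbation that arrives during the free motion.

Let $\mathcal R$ be the class of smooth maps $\Psi:\mathbb R^n\to\mathbb R^n$ with the following property. For all $R,\varepsilon>0$, there is an ideal pulse $P$ whose duration, leak on $B_R$, and error $\|P-\Psi\|_{C^1(B_R)}$ are all less than $\varepsilon$. Let $\mathcal L$ be the class of smooth fields $Y$ such that, for every $R$,

$$\inf_{\Psi\in\mathcal R}\|\Psi-\mathrm{id}-tY\|_{C^1(B_R)}=o(|t|)\qquad\text{as }t\to0\text{ from either side}.$$

Limits of maps and fields below are taken in $C^1$ on compact sets.

We use the convergence of Euler's method in the following standard form. Suppose that $\Psi_N=\mathrm{id}+(t/N)Y+o(1/N)$ in $C^1$ on a ball whose interior contains the trajectories of $Y$ from $B_R$ up to time $t$. Then the $N$-th iterate of $\Psi_N$ converges in $C^1(B_R)$ to the time-$t$ flow of $Y$. This follows from the discrete Gronwall inequality, applied to the equation and its variational equation.

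**Lemma 4 (Closure properties).**

- (i) $\mathcal R$ contains $SL_n(\mathbb R)$. It is closed under composition, conjugation by $GL^+$, and limits that are smooth.
- (ii) $\mathcal L$ is a vector space. It is closed under $Y\mapsto g^{-1}Y(g\,\cdot)$ for $g\in GL^+$, and under limits that are smooth.
- (iii) A complete field $Y$ belongs to $\mathcal L$ if and only if its flow lies in $\mathcal R$. In that case $[Y,Z]\in\mathcal L$ for every $Z\in\mathcal L$.

*Proof.* (i) Compositions and conjugates of ideal pulses are ideal pulses, and they all fix the origin. Suppose that $P_2$ approximates $\Psi_2$ within one in $C^1(B_1)$, and that $P_1$ has leak $\varepsilon_1\le1$. In $P_2P_1$, the leak of $P_1$ contributes at most $(1+\|\Psi_2\|_{C^1(B_1)})\varepsilon_1$. Conjugation by $g$ multiplies the leak by at most $\|g^{-1}\|$. The remaining claims follow from the definition and the continuity of composition.

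(ii) This follows from (i) and

$$(\mathrm{id}+tY+o(t))\circ(\mathrm{id}+tZ+o(t))=\mathrm{id}+t(Y+Z)+o(t).$$

(iii) The equivalence follows from Taylor's formula and Euler's method. Conjugating $\mathrm{id}+tZ+o(t)$ by the time-$s$ flow of $Y$ shows that the pullback of $Z$ by this flow lies in $\mathcal L$. Its derivative at $s=0$ is $[Y,Z]$, which lies in $\mathcal L$ by (ii). ∎

A *shear of degree $m\ge1$* is a field $\ell(x)^mv$, where $\ell\ne0$ is a linear form, $v\ne0$ and $\ell(v)=0$. It is complete, with flow $x\mapsto x+t\ell(x)^mv$. Part (i) of the next lemma is the real form of Andersén's lemma [13].

**Lemma 5 (Shears).** Let $Y$ be a homogeneous polynomial field of degree $m\ge1$.

- (i) If $\operatorname{div}Y=0$, then $Y$ is a finite sum of shears of degree $m$.
- (ii) Suppose that $Y$ is not radial. Up to sign, every shear of degree $m$ is a limit of fields $c\,g^{-1}Y(gx)$ with $c>0$ and $g\in GL^+$. Both signs are obtained if $n\ge3$, or if $n=2$ and $\det[x,Y(x)]$ takes both signs.

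*Proof.* (i) The fields $\ell^mv$, with $\ell$ and $v$ arbitrary, span the homogeneous fields of degree $m$. A linear functional $\Lambda$ on this space satisfies $\Lambda(\ell^mv)=p(\ell)\cdot v$ for a vector polynomial $p$. If $\Lambda$ vanishes on shears, then $p(\ell)$ is parallel to $\ell$. Hence $p(\ell)=q(\ell)\ell$ for a homogeneous polynomial $q$ of degree $m-1$. Since $\operatorname{div}(\ell^mv)=m\ell(v)\ell^{m-1}$, the functional factors through the divergence. So $\Lambda(Y)=0$.

(ii) Choose $v$ such that $Y(v)$ and $v$ are independent, and let them be the first two columns of an invertible matrix $g_0$. Then $\tilde Y=g_0^{-1}Y(g_0\,\cdot)$ satisfies $\tilde Y(e_2)=e_1$. With $D_\eta=\operatorname{diag}(\eta^2,1,\eta,\dots,\eta)$,

$$\eta^2D_\eta^{-1}\tilde Y(D_\eta x)\longrightarrow x_2^me_1\qquad\text{as }\eta\downarrow0.$$

Every shear of degree $m$ is the conjugate of $x_2^me_1$ by some invertible $g_1$. It remains to arrange $\det(g_0g_1)>0$. For $n\ge3$, change the sign of the last column of $g_0$ if necessary. For $n=2$, choose $v$ so that $\det[Y(v),v]$ has the required sign. If no such $v$ exists, use $-Y$. ∎

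By Lemmas 4(ii) and 5(ii), one nonradial homogeneous field of degree $m$ in $\mathcal L$ puts all shears of degree $m$ in $\mathcal L$.

**Lemma 6 (Realization of divergence-free fields).** Suppose that Assumption 1 holds. Let $Y$ be a smooth divergence-free field with $Y(0)=0$, odd if $F$ is odd. Then $Y\in\mathcal L$.

*Proof.* *Step 1: shears of degree $d$.* Fix such a shear $S$ and $R,\varepsilon>0$. By Lemma 5(ii), there are $c>0$ and $g\in GL^+$ for which the time-one map of $cg^{-1}F_d(gx)$ is within $\varepsilon/2$ of $\mathrm{id}+S$ in $C^1(B_R)$. The ideal pulse

$$(sg)^{-1}\,\phi_{cs^{1-d}}\,(sg)$$

is the time-one map of $cs^{-d}g^{-1}F(sgx)$. This field tends to $cg^{-1}F_d(gx)$ as $s\to\infty$. The duration $cs^{1-d}$ tends to zero, and the leak on $B_R$ is at most $\|g^{-1}\|(R+1)/s$ for large $s$. Hence $\mathrm{id}+S\in\mathcal R$. The same applies to all multiples of $S$, so $S\in\mathcal L$.

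*Step 2: other degrees.* Suppose that $\mathcal L$ contains the shears of some degree $m\ge2$. It also contains those of degree one, whose flows lie in $SL_n(\mathbb R)$. The bracket

$$[x_2^me_1,\ x_1^ke_2]=kx_1^{k-1}x_2^me_2-mx_1^kx_2^{m-1}e_1$$

is nonradial of degree $k+m-1$. By induction, $\mathcal L$ contains the shears of degree $1+i(m-1)$ for all $i\ge0$. It therefore contains $f(x_2)e_1$ whenever $f(0)=0$ and $f'(u)$ is a polynomial in $u^{m-1}$.

If $m$ is even or $k$ is odd, then $u^{k-1}$ is a continuous function of $u^{m-1}$. Weierstrass approximation then gives $x_2^ke_1\in\mathcal L$. Taking $m=d$, we obtain all shears of odd degree, and all shears if $d$ is even.

*Step 3: even degrees when $d$ is odd.* Suppose that $d$ is odd and $F$ is not odd. Then $n\ge3$, and $F_k\ne0$ for some even $k\ge2$. Choose $v$ and a linear form $\ell$ with $\ell(v)=1$ and $\ell(F_k(v))\ne0$. The definitions of $\mathcal R$ and $\mathcal L$ do not depend on the linear coordinates, so we may assume $v=e_3$ and $\ell(x)=x_3$.

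Let $U_\theta=e^{\theta J}$ be the rotation of the $(x_1,x_2)$-plane. For a smooth function $\alpha$ invariant under these rotations, define the twist

$$\Theta_\alpha(x)=U_{\alpha(x)}x.$$

Twists preserve $|x|$ and satisfy $\Theta_\alpha\Theta_\beta=\Theta_{\alpha+\beta}$. The field $x_3^2Jx$ is complete, cubic and divergence-free. Step 2 and Lemmas 5(i) and 4(iii) therefore give $\Theta_{Nx_3^2}\in\mathcal R$ for every real $N$.

Let $G$ be the average of $U_{-\theta}F(U_\theta x)$ over $\theta$. It equals the average over $d+2$ equally spaced angles. For $s>0$, the flow $\gamma_\tau$ of $s^{-1}G(sx)$ commutes with the rotations. Write

$$\alpha_s(x):=s^{-1}x_3\,e_3^\top G(sx)=\sum_{j=1}^ds^{j-1}\beta_j(x).$$

Each $\beta_j$ is rotation invariant and homogeneous of degree $j+1$, and $\beta_k(e_3)\ne0$. For $c\in\mathbb R$ and $N=-c/(2\tau)$, as $\tau\downarrow0$,

$$\Theta_{-Nx_3^2}\,\gamma_\tau\,\Theta_{Nx_3^2}(x)=U_{N(x_3^2-(e_3^\top\gamma_\tau(x))^2)}\,\gamma_\tau(x)\longrightarrow\Theta_{c\alpha_s}(x). \tag{8}$$

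Fix $R$ and $s$, and then a small $\tau$. By Euler's method, $\gamma_\tau$ is approximated by products of maps $(sU_\theta)^{-1}\phi_t\,(sU_\theta)$ of total duration $\tau$. In such a product, a state that is in $B_R$ during free motion undergoes only rotations, free motion for time at most $\tau$, and a final division by $s$. So the leak is at most $2R/s$.

Now approximate the two twists in (8) by ideal pulses with arbitrarily small duration, leak and error. Twists preserve norms. Hence $\Theta_{c\alpha_s}$ can be approximated to any accuracy, on any ball, by ideal pulses of arbitrarily small duration whose leak on $B_R$ is at most $3R/s$.

Given $\varepsilon>0$, choose distinct $s_1,\dots,s_d>4R/\varepsilon$. The Vandermonde matrix is invertible, so for any $t$ we can write $t\beta_k=\sum_ic_i\alpha_{s_i}$. Compose sufficiently accurate pulses for the twists $\Theta_{c_i\alpha_{s_i}}$. Again because twists preserve norms, the composition has leak less than $\varepsilon$. Thus $\Theta_{t\beta_k}\in\mathcal R$ for all $t$, and $\beta_k(x)Jx\in\mathcal L$.

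This field is nonzero and orthogonal to $x$, so it is nonradial. Its degree $k+2$ is even. Step 2 with $m=k+2$ now gives all shears.

*Step 4: general fields.* By Lemma 5(i), the claim holds for polynomial $Y$. A general $Y$ is a limit, in $C^2$ on compact sets, of polynomial fields $Y_i$ with $Y_i(0)=0$, which can be taken odd if $Y$ is odd. The polynomial fields

$$Y_i(x)-x\int_0^1t^{n-1}(\operatorname{div}Y_i)(tx)\,dt$$

are divergence-free, are odd when $Y_i$ is odd, and converge to $Y$ in $C^1$. ∎

The last lemma produces the jumps in (7) from admissible gains with zero total area.

**Lemma 7 (Balanced jumps).** Let $g_0,\dots,g_k\in GL^+$ satisfy $\prod_j\det g_j=1$. The $g_j$ can be written as finite products of factors $e^{-M}$, $M\in\mathcal K$, so that all the matrices $M$ together sum to zero.

*Proof.* Since $\mathcal K$ is a linear space that generates the full Lie algebra, its exponentials generate $GL^+$ [18]. Choose any factorizations, and let $M_*\in\mathcal K$ be the sum of the matrices used. Taking determinants gives $\operatorname{tr}M_*=0$.

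Multiply $g_0$ by $e^{-M_*}e^{M_*}$. The factor $e^{M_*}$ contributes $-M_*$ to the sum. The matrix $e^{-M_*}$ lies in $SL_n(\mathbb R)$, so it is a product of commutators $gg'g^{-1}g'^{-1}$. Each commutator has a factorization with sum zero, obtained by reversing the factorizations of $g$ and $g'$. ∎

*Proof of Theorem 1:* Necessity is Lemma 1. Suppose that (3) holds. Add to $\mathcal P$ a small ball $B_r$ on which $\delta<0$, which preserves all hypotheses. Take $V$, $\mathcal D$ and $X$ from Lemmas 2 and 3, and choose $R$ with $\mathcal D\subseteq B_{R-1}$. By Lemma 6, $Y:=X-F\in\mathcal L$.

For small $\tau>0$, there is therefore an ideal pulse $P=\mathrm{id}+\tau Y+o(\tau)$ in $C^1(B_R)$ whose duration and leak on $B_R$ are $o(\tau)$. One period consists of a pause of length $\tau$ followed by $P$. The period map is

$$\Pi=P\phi_\tau=\mathrm{id}+\tau X+o(\tau)\qquad\text{in }C^1(B_{R-1}). \tag{9}$$

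As $\Pi(0)=0$, the remainder is bounded by $o(\tau)|x|$. Taylor's formula and (6) give, for small $\tau$,

$$V(\Pi(x))\le V(x)-\tfrac12c\tau|x|^2\qquad\text{on }\mathcal D. \tag{10}$$

Consider a state $x\in\mathcal P$ at any instant of free motion, endpoints included. If the instant belongs to the pause, the state at the end of the period is $x+O(\tau)$. If it belongs to the pulse, the final state has norm $o(\tau)$. In both cases it lies in $\operatorname{int}\mathcal D$ for small $\tau$. Fix such a $\tau$.

Next, replace each jump $g_j$ by a continuous motion in an auxiliary time, with $F$ switched off. The motion has three stages:

1. Follow $\dot x=(\log L)x$ for unit time.
2. Follow $\dot x=-Mx$ for unit time for each factor of $g_j$ given by Lemma 7.
3. Follow $\dot x=-(\log L)x$ for unit time.

For any $L>1$ the result is $g_j$, and the total gain area over the period is zero.

A trajectory that passes through $x\in\mathcal P$ in stage 1 was at $sx$ just before the jump, for some $s\in(0,1]$. If it passes through $x$ in stage 3, it is at such a point just after the jump. These points lie in $\mathcal P$, which is star-shaped. If it passes through $x$ in stage 2, its norm just after the jump is $O(1/L)$, so it then lies in $B_r\subseteq\mathcal P$ for large $L$.

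The instants just before and after a jump are endpoints of free motion or the end of the period. Hence, for a fixed large $L$, a trajectory that is in $\mathcal P$ at *any* instant ends the period in $\operatorname{int}\mathcal D$. These endpoints form a compact set.

Finally, run each unit of auxiliary time in real time $\eta$, with the gain divided by $\eta$ and with $F$ switched on. This defines a zero-mean pulsatile gain $K$. In auxiliary time, the only change is an added term $\eta F$. By continuous dependence, for small $\eta$ all the above endpoints remain in $\operatorname{int}\mathcal D$.

The new period map fixes the origin and converges to $\Pi$ in $C^1(B_{R-1})$ as $\eta\to0$. It therefore satisfies (10) with $\frac14$ in place of $\frac12$. Thus the origin is exponentially stable, $\mathcal D\subseteq\mathcal A_K(0)$, and $\mathcal P\subseteq\mathcal A_K(t_0)$ for all $t_0$.

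For small enough $\eta$, the period is $\tau+o(\tau)$, and $K=0$ during the pause. By (9), the monodromy matrix is $(1+\tau\delta(0)/n)I+o(\tau)$. This proves the claims on the period, duty cycle and Floquet exponents. ∎

*Proof of Corollary 1:* For large $r$, uniform ultimate boundedness gives (4) with $K=0$ and $\mathcal P=B_r$. The argument after (4) makes no further use of stability, so it yields $\int_{B_r}\delta_+<\int_{\mathbb R^n}\delta_-$. Now apply Theorem 1 to $B_r$. ∎

## IV. Pulsatile Feedback in Dissipative Systems

The model (2) has a radial leading part, and neural models with sigmoidal firing rates are not polynomial. The next result covers such systems when they are dissipative at a linear rate. A single gain then protects every compact set.

**Theorem 2 (Global stabilization).** *Let $F$ be smooth with $F(0)=0$, and suppose that, for some $\mu,R_0>0$,*

$$x\cdot F(x)\le-\mu|x|^2\qquad\text{for }|x|\ge R_0. \tag{11}$$

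*Let $\mathcal K$ contain the skew-symmetric matrices. Then some zero-mean pulsatile gain makes the origin globally exponentially stable if and only if $\delta(0)<0$.*

Condition (11) holds for every finite network of populations (2) with linear coupling. It also holds for $F(x)=-x+S(x)$ with $S$ bounded. The proof averages over rotations, as in the linear theory [7], and also over dilations.

### A. Proof of Theorem 2

For $x\ne0$, define the radial growth rate $\lambda(x)=x\cdot F(x)/|x|^2$. It is bounded above, and $|\nabla\lambda(x)|\le C/|x|$ on bounded sets. Let $\mathcal G=\{e^qU:q\ge0,\ U\in SO(n)\}$.

**Lemma 8 (Global averaging).** Assume (11). Let $g(\theta)\in\mathcal G$ be a $1$-periodic solution of $g'=-\hat K(\theta)g$, with $\hat K$ piecewise constant. Suppose that

$$\int_0^1\lambda(g(\theta)y)\,d\theta\le-\nu<0\qquad\text{for }0<|y|\le R_0. \tag{12}$$

Then, for small $T$, the gain $K(t)=\hat K(t/T)/T$ makes the origin globally exponentially stable.

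*Proof.* Put $x=g(t/T)y$, so that $\dot y=g^{-1}F(gy)$. Since $g$ is a multiple of a rotation,

$$\frac d{dt}\log|y|=\lambda(g(t/T)y).$$

Consider one period. If $|y|\ge R_0$ throughout, then $\log|y|$ decreases by at least $\mu T$.

Otherwise $|y(t_*)|<R_0$ at some time $t_*$ of the period. For small $T$, we then have $|y(t)-y(t_*)|\le CT|y(t_*)|$ on the whole period, with a uniform constant $C$. By (12) and the bound on $\nabla\lambda$, the quantity $\log|y|$ decreases by at least $\nu T-O(T^2)\ge\nu T/2$.

Growth within a period is bounded because $\lambda$ is bounded above. ∎

*Proof of Theorem 2:* Necessity follows from Lemma 1. For sufficiency, let $\bar\lambda(r)$ be the mean of $\lambda$ over the sphere of radius $r$. It tends to $\delta(0)/n<0$ as $r\to0$, and it is at most $-\mu$ for $r\ge R_0$. So, for some $\nu>0$, we have $\bar\lambda\le-4\nu$ outside a bounded range of $\log r$. For large $L$, it follows that

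$$\frac1L\int_0^L\!\int_{SO(n)}\lambda(e^qUy)\,dU\,dq=\frac1L\int_0^L\bar\lambda(e^q|y|)\,dq\le-3\nu\qquad\text{for all }y\ne0.$$

For $0<|y|\le R_0$, the integrands are equicontinuous in $(q,U)$. Hence there are finitely many $g_i\in\mathcal G$ and positive weights $p_i$ with sum one such that $\sum_ip_i\lambda(g_iy)\le-2\nu$ for these $y$.

Write $g_i=e^{-M_i}$, where $M_i$ is a multiple of $I$ plus a skew-symmetric matrix. For each $i$ in turn, let $g(\theta)$ move from $I$ to $g_i$ along $e^{-sM_i}$, rest there for time $(1-\eta)p_i$, and return along the same path. Let the total travel time be $\eta$. Since every path is retraced, $\hat K$ has zero mean. Since $\lambda$ is bounded above, (12) holds for small $\eta$. Lemma 8 completes the proof. ∎

## V. Control Design

When (3) fails, Theorem 1 also determines how much mean gain is needed. If $K$ has mean $\bar K$, apply the theorem to $F(x)-\bar Kx$, which has the same leading part and parity as $F$. Under the hypotheses of Theorem 1, a pulsatile gain with mean $\bar K$ can protect $\mathcal P$ exactly when

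$$\operatorname{tr}\bar K>\delta(0)\qquad\text{and}\qquad\int_{\mathcal P}(\delta-\operatorname{tr}\bar K)_+<\int_{\mathbb R^n}(\delta-\operatorname{tr}\bar K)_-.$$

For the seizure model (2), a scalar zero-mean gain $K(t)=k(t)I$ suffices, and the required pulse area can be computed. Let $q(t)=\int_0^tk$, and call $Q=\max q-\min q$ the *swing* of the gain. For a biphasic pulse, $Q$ is the area of either phase.

**Theorem 3 (Sharp threshold for the seizure model).** *Consider the model (2) with scalar zero-mean pulsatile gains, and let $Q^*=\frac12\log(\rho_+/\rho_-)$.*

- *(i) If $Q\le Q^*$, then at some phase $t_0$ the basin $\mathcal A_K(t_0)$ is contained in the uncontrolled basin $\{|x|^2<\rho_-\}$.*
- *(ii) For every $Q>Q^*$, some biphasic gain with pauses and swing $Q$ makes the origin globally exponentially stable.*

*Proof.* Put $A=e^{2Q}$ and $\alpha(t)=e^{2(\max q-q(t))}\in[1,A]$. The variable $\xi=|x|^2/\alpha$ satisfies $\dot\xi=2\xi h(\alpha\xi)$.

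(i) If $Q\le Q^*$, then $\alpha\rho_-\in[\rho_-,\rho_+]$, where $h\ge0$. So $\{\xi\ge\rho_-\}$ is forward invariant. Choose $t_0$ with $\alpha(t_0)=1$.

(ii) Give the values $\alpha=1$ and $\alpha=A$ the weights $A/(1+A)$ and $1/(1+A)$. The weighted mean of $h(\alpha\xi)$ is

$$\sigma+\frac{4abA}{1+A}\xi-bA\xi^2\le\sigma+a^2b\,\frac{4A}{(1+A)^2}.$$

The right-hand side is strictly decreasing for $A\ge1$. It vanishes at $A=\rho_+/\rho_-$, because $\rho_++\rho_-=2a$ and $\rho_+\rho_-=-\sigma/b$. It is therefore negative when $Q>Q^*$.

Let $g(\theta)$ rest at $I$ and $e^QI$ in these proportions, with short transitions produced by phases of areas $-Q$ and $Q$. Since $\lambda(x)=h(|x|^2)$, condition (12) holds, and Lemma 8 applies. ∎

## VI. Examples

**The planar seizure model.** The simulations in [4] use $a=b=1$ and $\sigma=-0.9$, so $Q^*\approx0.327$. The gain used there has swing $0.25$. It enlarges the basin at pulse onset, as reported in [4], but by Theorem 3(i) it cannot do so at every phase. A suitably timed biphasic gain with swing $0.33$ makes the healthy state globally attracting.

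**Coupled populations without saturation.** Consider $N\ge2$ subcritical oscillators

$$\dot z_j=(\sigma+\mathrm i\omega_j+|z_j|^2)z_j+\sum_{l\ne j}c_{jl}z_l,\qquad z_j\in\mathbb C,\quad\sigma<0.$$

Assumption 1(a) holds with $n=2N$, and $\delta=2N\sigma+4|x|^2$. The mean of $|x|^2$ over $B_R$ is $NR^2/(N+1)$. By Theorem 1, the ball $B_R$ can be protected if and only if

$$R^2<\frac{N+1}2\,|\sigma|,$$

whatever the frequencies and couplings. Without coupling or control, the corresponding bound is $R^2<|\sigma|$.

**The reversed Van der Pol oscillator.** The system $\dot x_1=-x_2$, $\dot x_2=x_1+(x_1^2-1)x_2$ has a bounded basin and is not ultimately bounded. It is odd and $\det[x,F_3(x)]=x_1^3x_2$, so Assumption 1(b) holds. Since $\delta=x_1^2-1$, we have $\delta(0)<0$ and $\int\delta_-=\infty$. Thus every compact set can be protected.

**A radial field for which the criterion fails.** Let $F(x)=(|x|^2-1)x$. The union $\mathcal P$ of the segments $[-Le_i,Le_i]$ has volume zero and satisfies (3) for every $L$. Suppose that a zero-mean gain protects it, and let $\Phi$ be the transition matrix of the linearization. The solutions are

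$$x(t)=\Phi(t,t_0)x_0\Big(1-2\int_{t_0}^t|\Phi(s,t_0)x_0|^2ds\Big)^{-1/2}.$$

Each basin therefore lies between an open ellipsoid and its closure, and is convex. So the gain also protects the convex hull of $\mathcal P$. As $\delta=(n+2)|x|^2-n$, this contradicts Lemma 1 for large $L$. The nonradial hypothesis in Theorem 1 therefore cannot be dropped.

## VII. Conclusion

For polynomial systems satisfying Assumption 1, volume balance is the only obstruction to keeping a compact star-shaped set (symmetric for odd fields) in the healthy basin at all phases of a zero-mean matrix gain. If the uncontrolled activity is also uniformly ultimately bounded, the local trace condition alone decides whether arbitrarily large perturbations can be tolerated. In the planar seizure model with a scalar gain, a single threshold separates no enlargement valid at all phases from removal of the seizure attractor.

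These results describe what is achievable in principle. The pulses in Theorem 1 have large amplitude and briefly drive the state far from equilibrium, so they are not stimulation protocols. The necessary condition of Lemma 1 still applies under any additional bound on the gain or the state. Exact criteria under such bounds remain open, as do the remaining planar and radial cases and exact charge balance of the input.

## References

[1] S. N. Kalitzin, D. N. Velis, and F. H. Lopes da Silva, "Stimulation-based anticipation and control of state transitions in the epileptic brain," *Epilepsy Behav.*, vol. 17, 2010.

[2] Y. Qin *et al.*, "Analytical characterization of epileptic dynamics in a bistable system," in *Proc. IEEE Conf. Decision and Control*, 2024.

[3] D. R. Merrill, M. Bikson, and J. G. R. Jefferys, "Electrical stimulation of excitable tissue: Design of efficacious and safe protocols," *J. Neurosci. Methods*, vol. 141, 2005.

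[4] X. Zhao and Y. Qin, "Control of seizure dynamics in a bistable system with pulsatile inputs," arXiv:2610.40178, 2026.

[5] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[6] R. Bellman, J. Bentsman, and S. M. Meerkov, "On vibrational stabilizability of nonlinear systems," *J. Optim. Theory Appl.*, vol. 46, 1985.

[7] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[8] B. Shapiro and B. T. Zinn, "High-frequency nonlinear vibrational control," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[9] Y. Qin, F. Pasqualetti, D. S. Bassett, and M. van Gerven, "Vibrational control of complex networks," arXiv:2408.08263, 2024.

[10] J. Ruan, Z. Liu, O. Stursberg, Y. Fan, M. van Gerven, and Y. Qin, "Charge-balanced control of linear systems: Controllability, stabilizability, and periodic regulation," arXiv:2611.02288, 2026.

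[11] G. Zames and N. A. Shneydor, "Structural stabilization and quenching by dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[12] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, 1985.

[13] E. Andersén, "Volume-preserving automorphisms of $\mathbb C^n$," *Complex Variables Theory Appl.*, vol. 14, 1990.

[14] Y. Cai and Y. Duan, "Achieving universal approximation and universal interpolation via nonlinearity of control families," arXiv:2510.03676, 2025.

[15] A. Agrachev and B. Kazandjian, "Approximate controllability on the group of volume-preserving diffeomorphisms," arXiv:2601.16939, 2026.

[16] B. Kazandjian, E. Pozzoli, and M. Sigalotti, "Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations," arXiv:2509.24960, 2025.

[17] K. Beauchard and E. Pozzoli, "Small-time controllability of affine systems and quadratic Lie brackets," arXiv:2611.02293, 2026.

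[18] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.
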